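\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\risk}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\post}{\mathcal{P}_S}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Sink}{\operatorname{Sink}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Solution Volume to Attention Sinks:\\
How Random Interpolating Transformers Count}
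\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume hypothesis attributes generalization to the size of the set of good solutions in parameter space. It has been used to bound the sample complexity of learning C-RASP programs, by exhibiting one copy of a narrow teacher inside a wide Transformer. However, such bounds do not say how large the set of solutions really is, or how a typical solution works. We answer both questions for a bracket-counting task and pre-norm Transformers of any fixed depth under Gaussian initialization. With $L$ layers, width $d$ and $h\le d^{1-\Omega(1)}$ heads per layer, a random interpolator needs $\Omega(Lh\log d)$ samples to beat chance, and $\mathcal{O}_L(h\log^2 d)$ samples suffice. Whenever it generalizes, almost every head in every layer is an \emph{attention sink}, although a narrow teacher with uniform attention solves the task. If the student's attention is forced to be uniform, it needs $d^{1-o(1)}$ samples even with one head. Thus sinks can arise from volume alone, without an optimizer and without being needed for expressivity.
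\end{abstract}

\section{Introduction}
Explaining which solutions a Transformer learns is a central goal of the theory of large language models (LLMs). Languages such as C-RASP~\citep{yang2024counting} describe solutions that exist, and the volume hypothesis~\citep{chiang2022loss} proposes that the learned ones are those that occupy the most room. Buzaglo et al.~\citep{buzaglo2024uniform} turned this hypothesis into a generalization bound for random interpolators with a narrow teacher. Rizvi-Martel, Bhattamishra, Rabusseau and Hahn~\citep{rizvi2026narrow} carried the argument over to Transformers. They showed that a quantized student of depth $L$ and width $d$ learns a constant-size C-RASP teacher from $\mathcal{O}(Ld/\varepsilon)$ samples, and Henry et al.~\citep{henry2026quantitative} refined the bound. These proofs count a single encoding of the teacher, a limitation pointed out in~\citep{rizvi2026narrow}. They leave open whether the cost of overparameterization is real, and whether a typical solution resembles the teacher at all. Lower bounds for the whole Transformer class~\citep{yang2026tight} do not apply to one fixed simple teacher. The closest negative result we know of concerns wide matrix factorization~\citep{alexander2025gradient}.

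We account for all solutions of one counting task, under the Gaussian prior used at initialization. We make three contributions. (i) We determine the logarithm of the solution volume up to a constant factor, and the sample complexity up to a logarithmic factor. Both are governed by the number of attention heads. (ii) We prove that the typical solution does not resemble the teacher: it uses attention sinks in every layer, and these appear at the sample size where generalization begins. (iii) We show that forcing attention to be uniform can increase the sample complexity from polylogarithmic to almost linear in the width.

\paragraph{Background: A Brief Introduction to Attention Sinks}
Many heads of trained LLMs place most of their attention on a fixed, uninformative token, usually the first one~\citep{xiao2023efficient}. Gu et al.~\citep{gu2024sink} found that these sinks emerge only with enough training data. Existing explanations appeal to training dynamics~\citep{guo2024active,varre2026gradient}, or to tasks that cannot be solved without a sink~\citep{ranmilo2026sinks}. Neither applies here. Our mechanism is closest to the proposal of Barbero et al.~\citep{barbero2025first} that sinks limit the mixing of information between tokens. Lavie et al.~\citep{lavie2026phase} study a Bayesian phase transition in a different attention pattern, the copy head. We are not aware of an earlier derivation of sinks from parameter-space volume.

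\section{Theoretical Contribution}
\paragraph{Problem Setup}
The student $TF_\theta$ is a causal softmax Transformer with $L$ layers, width $d$, $h$ heads per layer, ReLU MLPs and RMS pre-normalization (Appendix~\ref{sec:arch}). Under the prior, embedding entries are $\mathcal N(0,1)$ and all other weights are $\mathcal N(0,1/d)$, independently. A token is a set of \emph{features}, and its embedding is the normalized sum of their embeddings. When every token has one feature, this is the usual embedding table. The task is to compare the numbers of opening brackets $\sa$ and closing brackets $\sbb$ in the presence of an irrelevant tag, which one may think of as the topic of a document.

\begin{definition}[Tagged Brackets]
Let $k=\lceil 5\log d\rceil$ and $K=d^{5L+8}$. The features are a delimiter $\#$, the brackets $\sa,\sbb$, and $\sff_{i,0},\sff_{i,1}$ for $i\le k$. For a tag $t\in\{0,1\}^k$ we use one of two encodings:
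\begin{align*}
\text{attached:}\quad & w_t^+=\#\,\sa_t^K\,\sbb_t^K\,\#, &&
\sa_t=\{\sa,\sff_{1,t_1},\dots,\sff_{k,t_k}\},\quad \sbb_t=\{\sbb,\sff_{1,t_1},\dots,\sff_{k,t_k}\};\\
\text{spelled:}\quad & w_t^+=\#\,\sff_{1,t_1}^K\cdots \sff_{k,t_k}^K\,\sa^K\,\sbb^K\,\#, && \text{with one feature per token.}
\end{align*}
In both, $w_t^-$ is obtained from $w_t^+$ by repeating the last closing bracket once. The distribution $\Dc$ is uniform on all the strings $w_t^\pm$, and $w_t^\pm$ has label $\pm1$.
\end{definition}

Once tags and delimiters are ignored, these are the labels of Dyck-1, of $a^nb^n$ and of Majority. They are computed by a three-line C-RASP program, and by a one-layer teacher of width two with uniform attention (Appendix~\ref{sec:teacher}). We write $\risk(\theta)$ for the probability that $TF_\theta$ misclassifies $w\sim\Dc$, and $\tilde p$ for the prior probability that $\risk(\theta)=0$.

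\paragraph{Learning Algorithm}
Given $S\sim\Dc^N$, Guess and Check (G\&C)~\citep{chiang2022loss,buzaglo2024uniform} draws $\theta$ from the prior until $TF_\theta$ fits $S$. Its output follows the posterior $\post$, the prior conditioned on zero training error.

\begin{definition}[Sink Rate]
Fix $\gamma\in(0,1)$. A head \emph{sinks} on a string if, at the last position, it gives weight at least $\frac12-d^{-\gamma/120}$ to each of the two delimiters. We write $\Sink_\ell(\theta)$ for the probability that a uniformly random head of layer $\ell$ sinks on $w\sim\Dc$.
\end{definition}

A sinking head gives about half of its attention to the first token, and a vanishing amount to all the brackets together. In the three theorems below, $L\ge1$ and $\gamma\in(0,1)$ are fixed, $d$ is sufficiently large, and $h\le d^{1-\gamma}$ is any divisor of $d$. The constant $c>0$ is absolute, and $C_L$ depends only on $L$.

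\begin{theorem}[Volume and Sample Complexity]\label{thm:samples}
For either encoding, the following hold.
\begin{enumerate}
\item[(a)] $c\gamma^2Lh\log^2 d\;\le\;-\log\tilde p\;\le\;C_L\,h\log^2 d$.
\item[(b)] If $1\le N\le c\gamma^2Lh\log d$, then with probability at least $1-2/d$ over $S\sim\Dc^N$ and $\theta\sim\post$, we have $\risk(\theta)\ge\frac12-\frac{2}{\log d}$, and more than half of the $Lh$ heads sink on no string of the task.
\item[(c)] If $\varepsilon,\delta\in(0,1)$ and $N\ge\frac1\varepsilon\big(C_L\,h\log^2 d+\log(1/\delta)\big)$, then $\risk(\theta)<\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Our main result describes the networks that generalize.

\begin{theorem}[Generalization Forces Sinks]\label{thm:sinks}
For the attached encoding and every sample $S$, of any size, with probability at least $1-\exp(-d^{\gamma/100})$ over $\theta\sim\post$,
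\[
\Sink_\ell(\theta)\;\ge\;1-2\risk(\theta)-\frac{5L}{\log d}\qquad\text{for every layer }\ell=1,\dots,L.
\]
\end{theorem}

In particular, $S$ may be the entire support of $\Dc$. Solutions with nearly uniform attention contain an open set of parameters, but they make up a vanishing fraction of all solutions. The last theorem measures the cost of keeping the teacher's attention pattern.

\begin{theorem}[Learning Without Sinks]\label{thm:uniform}
Fix every query matrix to zero, so that attention is uniform, and keep the rest of the prior. For either encoding and $1\le N\le d^{1-\gamma}$, G\&C returns a network with $\risk(\theta)\ge\frac12-\frac2{\log d}$ with probability at least $1-2/d$.
\end{theorem}

\begin{example}[Learning Dyck-1]
A student with $h=d^{1-\gamma}$ heads needs $\Omega(Ld^{1-\gamma})$ samples, even with an ordinary embedding table and $\mathcal O(\log d)$ symbols. So, for the Gaussian prior, a narrow-teacher bound that covers all head counts cannot improve on the rate $Ld$ by any power of $d$. A single-head student needs only $\mathcal O_L(\log^2 d)$ samples, and with attached tags it learns by forming sinks. With uniform attention the same student still contains the teacher, but needs more than $d^{1-\gamma}$ samples.
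\end{example}

\paragraph{Proof Idea}
If a layer attends to the content of the string, it passes the tag to a wide random MLP, which maps different tags to linearly independent vectors. Residual connections preserve this independence up to the readout. The strings $w_t^+$ and $w_t^-$ have almost the same representation, so separating them imposes a new constraint on the readout for every tag. The total cost in log-volume is almost $d$. A sink costs only about $\log^2 d$ per head. It makes the contribution of the string so small that the MLPs act linearly on it, and the count can then be read from the attention that leaks past the sink. With few samples, memorizing is cheaper than either option.

\section{Conclusion and Future Work}
A narrow teacher certifies that good solutions exist, but it can be a poor description of the solutions that carry the volume. On our task, these solutions turn almost every head into a sink, and the cost of doing so sets the sample complexity of G\&C. This agrees qualitatively with the observation that sinks require enough data~\citep{gu2024sink}.

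Several limitations remain. The results are asymptotic, they concern one family of distributions with long strings, and they describe attention only at the position that makes the prediction. The proofs use ReLU and a Gaussian prior, so Theorem~\ref{thm:samples} is not a literal converse to the bound of~\citep{rizvi2026narrow} for uniform quantized weights. Theorem~\ref{thm:sinks} uses tokens that share features. It is also not a complete account of LLMs, whose first two layers have been reported to lack sinks~\citep{xu2026circuits}. Extending it to smooth activations, and to tasks in which some heads must stay active, are natural next steps.

\appendix
\section{Preliminaries}
\subsection{Notation}
Vectors are rows, norms are Euclidean or operator norms, and logarithms are natural. For $G\in\R^{m\times d}$, let $\smin(G)=\min_{\|\mathbf c\|=1}\|\mathbf cG\|$, and let $Gu$ be the vector of inner products of the rows of $G$ with $u$. We set
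\[
\lambda=\log d,\qquad \alpha=\gamma/20,\qquad M=\lceil d^{1-\gamma/2}\rceil,\qquad d_k=d/h\ge d^{\gamma}.
\]
Note that $h\lambda^2=o(M)$ and $2^k\ge d^3$. The constants $c$ and $C_L$ may change between occurrences. All inequalities are asserted for $d$ large in terms of $L$, $\gamma$ and the normalization constant $\kappa$ below.

An event is \emph{negligible} if its prior probability is at most $d^{C_L}e^{-2M}$, and hence at most $e^{-M}$. A union of $d^{C_L}$ negligible events is negligible. A \emph{string} always means one of the $w_t^\pm$. Its \emph{content} positions are those that do not hold $\#$.

\subsection{The C-RASP Program and Its Teacher}\label{sec:teacher}
A C-RASP program computes Boolean values and prefix counts at each position, and accepts according to its last Boolean value at the last position~\citep{yang2024counting}. Let $Q_\sa(j)$ and $Q_\sbb(j)$ indicate that token $j$ has feature $\sa$ or $\sbb$. Our labels are computed by
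\[
C_\sa(i):=\#[j\le i]\,Q_\sa(j),\qquad C_\sbb(i):=\#[j\le i]\,Q_\sbb(j),\qquad D(i):=C_\sbb(i)\le C_\sa(i).
\]
To implement this program in the architecture below, embed $\sa,\sbb,\#$ as $(1,0),(-1,0),(0,1)$ and the tag features as zero. Take $W_V=W_O=I$ in the first layer, and set all other layer matrices to zero. The first coordinate of the final state is a positive multiple of $C_\sa-C_\sbb$, and the second is positive. The readout $(1,\epsilon')$, for small $\epsilon'>0$, classifies every string with a strict margin. After padding with zeros, the same holds in a neighborhood of these parameters in any student.

\subsection{Transformer Architecture}\label{sec:arch}
\begin{definition}[$L$-Layer Transformer]
Let $E\in\R^{(2k+3)\times d}$ have one row $e_f$ per feature. A token $\sigma$ has the unit code vector $\varphi(\sigma)=\mathbf 1_\sigma/\sqrt{|\sigma|}$. On input $\sigma_0\cdots\sigma_n$, set $x_i^0=\varphi(\sigma_i)E$. Fix $\kappa\in(0,1]$ and write
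\[
\hat x=x/\nu(x),\qquad \nu(x)=\sqrt{\kappa+\|x\|^2/d}.
\]
Each layer has its own matrices $W_Q,W_K,W_V,W_O,W_1,W_2\in\R^{d\times d}$. A superscript $\eta\le h$ selects the $\eta$-th block of $d_k$ columns. Layer $\ell$ maps $x_i=x_i^{\ell-1}$ to $x_i^\ell$ by
\begin{align*}
s_{ij}^\eta&=\ip{\hat x_iW_Q^\eta}{\hat x_jW_K^\eta}/\sqrt{d_k}, &
(A^\eta_{ij})_{j\le i}&=\operatorname{softmax}\big((s_{ij}^\eta)_{j\le i}\big),\\
y_i&=\operatorname{Concat}_\eta\Big(\sum_{j\le i}A_{ij}^\eta\,\hat x_jW_V^\eta\Big), &
z_i^\ell&=x_i+y_iW_O,\\
x_i^\ell&=z_i^\ell+\relu(\hat z_i^\ell W_1)W_2.
\end{align*}
The output is $F(w)=\ip{x_n^L}{u}$. The prediction is $+1$ if $F(w)\ge0$, and $-1$ otherwise. There are no biases or positional encodings.
\end{definition}

A \emph{state} is any $x_i^\ell$ or $z_i^\ell$ on a string. There are at most $d^{C_L}$ states. We write $x^\ell(w),z^\ell(w)$ for those at the last position, and $\bar x^\ell,\bar z^\ell$ for those at position $0$, which do not depend on the string. We reveal the parameters in the order $E$, then $W_Q,W_K,W_V,W_O,W_1,W_2$ layer by layer, and finally $u$. Each matrix is then independent of its inputs.

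\begin{fact}[Stability]\label{fact:stable}
Suppose the matrices of a layer have norm at most $3$. Consider its output at one position as a function of the query state and the list of key states.
\begin{enumerate}
\item[(a)] Moving each of these states by at most $\Delta$ moves each logit by at most $d\Delta$, and the output by at most $d^3\Delta$.
\item[(b)] Deleting keys whose total weight is at most $\omega$ in every head moves the output by at most $d^3\omega$.
\end{enumerate}
\end{fact}
Indeed, $x\mapsto\hat x$ is $\kappa^{-1/2}$-Lipschitz, and all queries, keys and values have norm at most $3\sqrt d$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and the deletion moves the attention weights by at most $2\omega$ in $\ell_1$. Concatenation costs a factor $\sqrt h\le\sqrt d$.

\section{Theoretical Results}
\subsection{Previous Results}
We use the following variant of the generalization lemma of~\citep{buzaglo2024uniform}.

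\begin{lemma}[Posterior Sampling]\label{lem:post}
Let $Z(S)$ be the prior probability of fitting $S$. Every event $\mathcal B$ satisfies $\post(\mathcal B)\le\Prob(\mathcal B)/Z(S)\le\Prob(\mathcal B)/\tilde p$. Moreover, $\Prob_{S\sim\Dc^N,\theta\sim\post}(\risk(\theta)\ge\varepsilon)\le e^{-\varepsilon N}/\tilde p$.
\end{lemma}
\begin{proof}
The first claim follows from $Z(S)\ge\tilde p$. For the second, take $\mathcal B$ to be the event that $\theta$ fits $S$ and has risk at least $\varepsilon$. The average of $\Prob(\mathcal B)$ over $S$ is at most $(1-\varepsilon)^N$.
\end{proof}

\begin{fact}\label{fact:gauss}
\begin{enumerate}
\item[(a)] The singular values of an $m\times n$ standard Gaussian matrix with $m\le n$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$~\citep[Corollary 5.35]{vershynin2010}. In particular, for large $n$, a standard Gaussian vector in $\R^n$ has norm in $[\sqrt n/2,2\sqrt n]$ except with probability $e^{-cn}$.
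\item[(b)] A centered Gaussian vector $g$ satisfies $\Prob(\|x+g\|\le r)\le\Prob(\|g\|\le r)$ for all $x$ and $r$~\citep{anderson1955}.
\item[(c)] By the usual volume argument, the unit sphere of an $m$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^m$.
\end{enumerate}
\end{fact}

\subsection{Novel Results}
We begin with three lemmas about Gaussian weights. We then show that attending to the tag prevents generalization, bound the volumes of memorizing networks and of sink solutions from below, and compare. In the first two lemmas, $W\in\R^{d\times d}$ has independent $\mathcal N(0,1/d)$ entries.

\begin{lemma}[Residual Blocks Preserve Rank]\label{lem:residual}
Fix $X,Y\in\R^{m\times d}$ with $m\le M$. Outside a negligible event, all $\mathbf c\in\R^m$ satisfy
\[
\|\mathbf c(X+YW)\|\ge\tfrac1{24}\max(\|\mathbf cX\|,\|\mathbf cY\|).
\]
\end{lemma}
\begin{proof}
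Give the space of pairs $(x,y)=(\mathbf cX,\mathbf cY)$ the norm $\max(\|x\|,\|y\|)$. The event $\|W\|>3$ is negligible. Outside it, the map $(x,y)\mapsto x+yW$ is $4$-Lipschitz. Consider a pair of norm $1$. If $\|y\|\le1/6$, then $\|x\|=1$ and $\|x+yW\|\ge1/2$. Otherwise, Fact~\ref{fact:gauss}(a,b) gives $\|x+yW\|\ge\|y\|/2\ge1/12$ except with probability $e^{-cd}$. A union bound over a $\frac1{96}$-net, of size at most $193^M$, finishes the proof.
\end{proof}

The next proof isolates one ReLU kink at a time, an idea also used in~\citep{agarwal2020deep}. See~\citep{becchetti2026rank} for related rank estimates. We give a full proof because we need both $m$ and the exponent of the failure probability to be almost linear in $d$.

\begin{lemma}[ReLU Layers Create Rank]\label{lem:relu}
Let $v_1,\dots,v_m$ be unit vectors, with $m\le M$ and $\sqrt{1-\ip{v_i}{v_j}^2}\ge\beta:=d^{-2\alpha}$ for $i\ne j$. Let $H$ have rows $\relu(\sqrt d\,v_jW)$. Outside a negligible event, $\smin(H)\ge d^{-4}/2$.
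\end{lemma}
\begin{proof}
Fix a unit vector $\mathbf c\in\R^m$, indexed so that $|c_1|\ge\dots\ge|c_m|$. The entries of $\mathbf cH$ are $d$ independent copies of $\psi(g)=\sum_jc_j\relu\ip{v_j}{g}$, with $g$ standard Gaussian. Since $\sum_{r\le m}1/r\le1+\lambda$, some $r$ satisfies $r|c_r|\ge\|\mathbf c\|_1/(1+\lambda)$. Put $\tau=\beta|c_r|/(16\|\mathbf c\|_1)$. For an independent copy $g'$ of $g$,
\begin{equation}\label{eq:second}
\psi(g+\tau g')+\psi(g-\tau g')-2\psi(g)=\sum_jc_jT_j,\qquad
T_j=\big(\tau|\ip{v_j}{g'}|-|\ip{v_j}{g}|\big)_+ .
\end{equation}

\paragraph{Isolating a kink.}
Let $\mathcal A_j$ be the event that $|\ip{v_j}{g}|\le\tau$ and $2\le|\ip{v_j}{g'}|\le3$. It has probability at least $c\tau$ and implies $T_j\ge\tau$. Let $i\ne j$. Given $\ip{v_j}{g}$ and $g'$, the variable $\ip{v_i}{g}$ has density at most $1/(\beta\sqrt{2\pi})$. Since $\int(b-|s|)_+\,ds=b^2$ for $b\ge 0$,
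\[
\Ex[T_i\mid \mathcal A_j]\le\frac{\tau^2\,\Ex[\ip{v_i}{g'}^2\mid \mathcal A_j]}{\beta\sqrt{2\pi}}\le\frac{4\tau^2}{\beta}.
\]
Hence $\Ex[\sum_{i\ne j}|c_i|T_i\mid\mathcal A_j]\le\tau|c_r|/4$. Let $\mathcal B_j$ be the part of $\mathcal A_j$ on which this sum is at most $\tau|c_r|/2$. Markov's inequality gives $\Prob(\mathcal B_j)\ge\Prob(\mathcal A_j)/2$.

For $j\le r$, we have $|c_j|T_j\ge\tau|c_r|$ on $\mathcal B_j$. The events $\mathcal B_1,\dots,\mathcal B_r$ are therefore disjoint. Their union has probability at least $cr\tau\ge c\beta/\lambda$, and on it~\eqref{eq:second} has absolute value at least $\tau|c_r|/2$.

\paragraph{Union bound.}
The vectors $(g\pm\tau g')/\sqrt{1+\tau^2}$ are standard Gaussian, $\psi$ is positively homogeneous, and $2\sqrt{1+\tau^2}+2\le5$. It follows that $\Prob(|\psi(g)|\ge\tau|c_r|/10)\ge c\beta/\lambda$. Also
\[
\frac{\tau|c_r|}{10}\ge\frac{\beta}{160\,m^2(1+\lambda)^2}\ge d^{-4}.
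\]
Thus $\Prob(\|\mathbf cH\|<d^{-4})\le\exp(-cd^{1-2\alpha}/\lambda)$. When $\|W\|\le3$, we have $\|H\|\le3d$, so a $d^{-6}$-net of vectors $\mathbf c$ suffices. Its size is $e^{\mathcal O(M\lambda)}$, and $M\lambda=o(d^{1-2\alpha}/\lambda)$.
\end{proof}

\begin{lemma}[Cost of Linear Constraints]\label{lem:hit}
Let $u\sim\mathcal N(0,I/d)$ and $G\in\R^{m\times d}$ with $1\le m\le d$. If $\|u_0\|\le d^{-1/2}$ and $0<s\le d^{-1/2}$, then $\Prob(\|Gu-Gu_0\|\le s\|G\|)\ge(s/10)^m$.
\end{lemma}
\begin{proof}
Project onto an $m$-dimensional subspace containing the rows of $G$. It suffices that the projection of $u$ lie in the cube of side $2s/\sqrt m$ centered at the projection of $u_0$. The density on this cube is at least $e^{-2}(d/2\pi)^{m/2}$.
\end{proof}

We now turn to the Transformer. For each layer, let $R_\eta$ be the maximum of $\|\hat xW_V^\eta\|$ over all states $x$ entering that layer.

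\begin{lemma}[Regularity]\label{lem:regular}
Outside a negligible event, $\theta$ is \emph{regular}, meaning that:
\begin{enumerate}
\item[(R1)] All layer matrices have norm at most $3$, $\|u\|\le2$, and $\|EE^\top/d-I\|\le d^{-3\alpha}/2$.
\item[(R2)] In every layer, $\sum_\eta(R_\eta^2-2d_k)_+\le d^{1-\alpha}$. In particular, $\|y_i\|^2\le\sum_\eta R_\eta^2\le4d$.
\item[(R3)] Every state $x$ at a position holding a token $\sigma$ satisfies $|\ip{x}{e_f}/d-\varphi_f(\sigma)|\le d^{-3\alpha}$ for all features $f$.
\item[(R4)] Every state satisfies $\sqrt d/4\le\|x\|\le17L\sqrt d$. Hence $1/4\le\nu(x)\le18L$ and $\sqrt d/5\le\|\hat x\|\le\sqrt d$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:gauss}(a), (R1) fails with probability at most $\exp(-cd^{1-6\alpha})$. This is negligible because $6\alpha<\gamma/2$.

Given the inputs to a layer, the $R_\eta$ are independent. Each $\hat xW_V^\eta$ has $d_k$ independent centered Gaussian coordinates of variance at most $1$. Using $\Ex e^{\chi^2_n/4}=2^{n/2}$ and summing over states,
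\[
\Ex\exp\big((R_\eta^2-2d_k)_+/4\big)\le1+d^{C_L}(2/e)^{d_k/2}\le2.
\]
So (R2) fails in this layer with probability at most $2^h\exp(-d^{1-\alpha}/4)$.

A state is its embedding plus at most $2L$ updates $yW$, where $W$ is independent of $y$ and $E$. If (R1) and (R2) have held so far, then $\|y\|\le3\sqrt d$, and $\ip{yW}{e_f}$ is a centered Gaussian of variance at most $36d$. Its absolute value exceeds $d^{1-3\alpha}/(4L)$ with probability at most $2\exp(-cd^{1-6\alpha}/L^2)$. Together with (R1), this gives (R3).

Finally, an embedding has norm at most $2\sqrt d$, and each layer adds at most $15\sqrt d$. By (R3), $\ip{x}{\varphi(\sigma)E}\ge d/2$, which gives the lower bound in (R4).
\end{proof}

\begin{lemma}[One More Bracket]\label{lem:close}
If $\theta$ is regular, then $|F(w_t^+)-F(w_t^-)|\le2d^{-8}$ for every tag $t$.
\end{lemma}
\begin{proof}
Let $p$ be the position of the last bracket of $w_t^+$. By causality, the two strings have the same states up to position $p$. Put $\Delta_\ell=d^{5\ell}/K$. We show by induction that $\|x^\ell(w_t^+)-x^\ell(w_t^-)\|\le\Delta_\ell$ and that, on $w_t^-$,
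\[
\|x^\ell_{j+1}-x^\ell_j\|\le\Delta_\ell\qquad\text{for }p-K/2^{\ell+1}\le j\le p.
\]
For $\ell=0$ these differences vanish. Assume the claim for $\ell$, and let $p-K/2^{\ell+2}\le j\le p$. Set $r=\lfloor1/(d\Delta_\ell)\rfloor\le K/2^{\ell+2}$. The $r$ states before position $j+1$ are within $1/d$ of $x_{j+1}^\ell$. By Fact~\ref{fact:stable}(a), their logits are within $1$ of the logit of key $j+1$, for every query. This key therefore has weight at most $e/(r+1)\le ed\Delta_\ell$ in every head.

To compare positions $j+1$ and $j$, delete key $j+1$ and then move the query state. Fact~\ref{fact:stable} bounds the change by $d^3(ed+1)\Delta_\ell\le\Delta_{\ell+1}$. To compare the last positions of the two strings, delete key $p+1$ and then move the last state. The same bound applies. Since $\Delta_L=d^{-8}$ and $\|u\|\le2$, the lemma follows.
\end{proof}

\begin{definition}
A tag $t$ is \emph{solved} if $w_t^+$ and $w_t^-$ are both classified correctly. A string with tag $t$ is \emph{exposed} in layer $\ell$ if, for each $i\le k$, at least $d^{-\alpha}h$ heads of that layer give total weight at least $d^{-\alpha}$, from the last position, to the tokens with feature $\sff_{i,t_i}$.
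\end{definition}

\begin{lemma}[Exposed Strings Are Independent]\label{lem:rank}
Choose at most $M$ strings with distinct tags, as a function of the parameters up to and including $W_K$ of layer $\ell$. Let $G$ have their final states $x^L(w)$ as rows. Outside a negligible event, if all these strings are exposed in layer $\ell$, then $\smin(G)\ge d^{-5}$.
\end{lemma}
\begin{proof}
At each step we may assume that regularity has held so far. Take two of the strings, $w$ and $w'$. Let $x,y,z$ and $x',y',z'$ be their last-position vectors in layer $\ell$, so that $z=x+yW_O$.

\paragraph{Attention mechanism.}
Some tag feature $f$ occurs in $w$ and not in $w'$. Let $p_\eta=\sum_jA^\eta_{nj}\hat x_j$ on $w$, and define $p'_\eta$ likewise on $w'$. By exposure, (R3) and (R4), at least $d^{-\alpha}h$ heads satisfy
\[
\frac{\ip{p_\eta-p'_\eta}{e_f}}{d}\ge\frac{d^{-\alpha}}{36L\sqrt{k+1}}-8d^{-3\alpha}\ge2d^{-1.1\alpha},
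\]
and hence $\|p_\eta-p_\eta'\|\ge d^{1/2-1.1\alpha}$. These vectors are independent of $W_V$. So $y-y'$ has at least $d^{1-\alpha}$ independent centered Gaussian coordinates of variance at least $d^{-2.2\alpha}$. Outside a negligible event, $\|y-y'\|\ge\rho\sqrt d$, where $\rho=d^{-1.6\alpha}/2$.

\paragraph{Projection layer.}
Let $\mu\in\R$. If $|1-\mu|\le\rho/4$, then (R2) gives $\|y-\mu y'\|\ge\rho\sqrt d/2$. Otherwise, since both strings end in $\#$, (R3) gives
\[
|\ip{x-\mu x'}{e_\#}|/d\ge|1-\mu|-(1+|\mu|)d^{-3\alpha}\ge\rho/8,
\]
so $\|x-\mu x'\|\ge\rho\sqrt d/16$. By Lemma~\ref{lem:residual}, $\|z-\mu z'\|\ge\rho\sqrt d/384$ for all $\mu$. As $\|z\|\le17L\sqrt d$, the sine of the angle between $z$ and $z'$ is at least $d^{-2\alpha}$. A union bound gives this for all pairs.

\paragraph{MLP and later layers.}
Apply Lemma~\ref{lem:relu} to the directions of the vectors $z^\ell(w)$. By (R4), the matrix with rows $\relu(\hat z^\ell(w)W_1)$ has $\smin\ge d^{-4}/10$. Now apply Lemma~\ref{lem:residual} to $W_2$ and to every later $W_O$ and $W_2$. We obtain $\smin(G)\ge d^{-4}/(10\cdot24^{2L})\ge d^{-5}$.
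\end{proof}

The preceding lemmas combine into an estimate that covers every way of encoding a solution.

\begin{theorem}\label{thm:exposed}
Outside a negligible event, for every layer $\ell$ and each sign $\circ\in\{+,-\}$, at most a $3/\lambda$ fraction of the tags $t$ are solved and have $w_t^\circ$ exposed in layer $\ell$.
\end{theorem}
\begin{proof}
Fix $\ell$ and $\circ$. Split the exposed strings $w_t^\circ$, in lexicographic order of their tags, into groups of size $M$ and a remainder of size less than $M$. The remainder accounts for at most a $d^{-2}$ fraction of all tags. By Lemma~\ref{lem:rank}, we may assume that each group has $\smin(G)\ge d^{-5}$.

If $t$ is solved, then $F(w_t^+)\ge0>F(w_t^-)$, so Lemma~\ref{lem:close} gives $|F(w_t^\circ)|\le2d^{-8}$. Condition on all parameters except $u$. The outputs on any $m$ strings of a group form a Gaussian vector with covariance at least $d^{-11}I$. They all lie in $[-2d^{-8},2d^{-8}]$ with probability at most $(4d^{-5/2})^m\le d^{-2m}$. Take $m=\lceil2M/\lambda\rceil$. A union bound over the subsets of the group gives probability at most $2^Me^{-4M}$, which is negligible. Thus at most a $2/\lambda$ fraction of each group is solved.
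\end{proof}

Next, we show that avoiding exposure has a cost per head, whereas memorizing has a cost per sample. Call a head \emph{diffuse} if its logits from the last position lie in $[-\alpha\lambda/4,\alpha\lambda/4]$ on every string. Its weights are then within a factor $d^{\alpha/2}$ of uniform. It never sinks, and it gives weight at least $d^{-\alpha/2}/(k+3)\ge d^{-\alpha}$ to any $K$ positions. In particular,
\begin{equation}\label{eq:diffuse}
\text{a layer with at least $h/2$ diffuse heads exposes every string.}
\end{equation}

\begin{lemma}[Cost per Head]\label{lem:diffuse}
Given the earlier layers, the heads of a layer fail to be diffuse independently, each with probability at most $\exp(-\alpha^2\lambda^2/200)$. The prior probability that at least $Lh/2$ heads fail is at most $\exp(-\alpha^2Lh\lambda^2/500)$.
\end{lemma}
\begin{proof}
Different heads use disjoint columns of $W_Q$ and $W_K$. A given query has norm at most $2\sqrt{d_k}$ except with probability $e^{-cd_k}$. Given such a query, each logit is a centered Gaussian of variance at most $4$. It leaves the interval with probability at most $2\exp(-\alpha^2\lambda^2/128)$. A union bound over $d^{C_L}$ logits proves the first claim. The second follows by a union bound over at most $2^{Lh}$ sets of heads.
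\end{proof}

\begin{lemma}[Cost per Sample]\label{lem:memorize}
If $S$ consists of $1\le N\le M$ strings with distinct tags, then $Z(S)\ge d^{-10N}$.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, all first-layer heads are diffuse. By~\eqref{eq:diffuse}, Lemma~\ref{lem:rank} and (R4), with probability at least $1/2$ the final states of the sample satisfy $\smin(G)\ge d^{-5}$ and $\|G\|\le d^2$. There is then a $u_0$ with $\|u_0\|\le d^{-1/2}$ such that $Gu_0$ equals $d^{-6}$ times the label vector. Apply Lemma~\ref{lem:hit} with $s=d^{-9}$. With probability at least $(d^{-9}/10)^N$, every output is within $d^{-7}$ of its target and so has the correct sign.
\end{proof}

We now bound the volume of solutions that use sinks.

\begin{theorem}\label{thm:volume}
For either encoding, $\tilde p\ge\exp(-C_Lh\lambda^2)$.
\end{theorem}
\begin{proof}
Let $B$ be a large constant depending on $L$, chosen below. In bounds of the form $d^{C_L}$, the exponent will not depend on $B$. Put $\vartheta=d^{-B}$, $g_1=B\lambda$, and $g_\ell=2B\lambda$ for $\ell\ge2$.

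We impose requirements as the parameters are revealed. We bound their conditional probabilities assuming that regularity, and our applications of Lemma~\ref{lem:residual}, have not yet failed. After such a failure, we regard all later requirements as met. All requirements then hold, with no failure, with probability at least the product of our bounds minus $e^{-M}$.

\paragraph{Embeddings.}
The vector $D=e_\sa-e_\sbb\sim\mathcal N(0,2I)$ is independent of $e_\sa+e_\sbb$ and of the other rows of $E$. We require $|\ip{D}{e}|\le1/(dK)$ for each $e$ among these $2k+2$ vectors. With probability at least $1/2$ they all have norm at most $3\sqrt d$. Lemma~\ref{lem:hit}, applied to $D/\sqrt{2d}$ with $u_0=0$, shows that the requirement has probability at least $\exp(-C_L\lambda^2)$.

\paragraph{Attention mechanism.}
Consider layer $\ell$, and let $\bar x=\bar x^{\ell-1}$. Let $q_\eta$ be the query of $\bar x$ in head $\eta$. We require $b_\eta:=\|q_\eta\|/\sqrt{d_k}\in[\frac1{10},2]$ for all $\eta$. By (R4), this has probability at least $1/2$.

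Given $W_Q$, the logit of this query on a key state $x$ is $\ip{\hat x}{\zeta_\eta}$, where the vectors $\zeta_\eta=q_\eta(W_K^\eta)^\top/\sqrt{d_k}\sim\mathcal N(0,b_\eta^2I/d)$ are independent. Write $\zeta_\eta=\xi_\eta e_\#/d+\zeta_\eta^\perp$ with $\zeta_\eta^\perp\perp e_\#$. The scalar $\xi_\eta$ is independent of $\zeta_\eta^\perp$, and is a centered Gaussian with variance between two positive absolute constants. The logit equals
\[
\xi_\eta\,\pi(x)+\ip{\hat x}{\zeta_\eta^\perp},\qquad \pi(x):=\ip{\hat x}{e_\#}/d.
\]
By (R3) and (R4), $\pi(\bar x)\in[\frac1{36L},8]$, while $|\pi(x)|\le4d^{-3\alpha}$ at content positions. In each head we require:
\begin{enumerate}
\item[(i)] $\xi_\eta\pi(\bar x)\in[g_\ell,g_\ell+1]$. This has probability at least $\exp(-C_Lg_\ell^2)$.
\item[(ii)] $|\ip{\hat x}{\zeta_\eta^\perp}|\le\lambda/2$ for all states entering the layer. This fails with probability at most $d^{C_L}e^{-\lambda^2/32}$.
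\end{enumerate}
In the first head of the first layer we also require $|\ip{D}{\zeta_1^\perp}|\le1/(dK)$. This has probability at least $c/(dK)$, so it holds together with (ii) with probability at least $d^{-C_L}$. Combined with the requirement on the embeddings, it gives $|\ip{D}{\zeta_1}|\le2/(dK)$.

As a result, for the query $\bar x$ in every head,
\begin{equation}\label{eq:gap}
\text{the logit of position $0$ is within $\lambda$ of $g_\ell$, and all content logits lie in $[-\lambda,\lambda]$.}
\end{equation}

\paragraph{Values and MLPs.}
In the first layer we require $\smin(EW_V^\eta)\ge\sqrt{d_k}/2$ for all $\eta$. By (R1) and Fact~\ref{fact:gauss}(a), this has probability at least $1/2$. In every layer we require all $d$ ReLU inputs at position $0$ to have absolute value at least $d^{-2}$. They are Gaussian with standard deviation at least $1/5$, so this also has probability at least $1/2$.

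\paragraph{The first layer.}
Let $y_{\eta,f}\in\R^d$ equal $e_fW_V^\eta$ on block $\eta$ and zero elsewhere, and put $v_{\eta,f}=y_{\eta,f}W_O$. The first and last positions have the same embedding, so
\[
z^1(w)=\bar z^1+\sum_{\eta,f}m_{\eta,f}(w)\,v_{\eta,f},\qquad
m_{\eta,f}(w)=\sum_jA_{nj}^\eta\Big(\frac{\varphi_f(\sigma_j)}{\nu(x_j^0)}-\frac{\varphi_f(\#)}{\nu(e_\#)}\Big).
\]
Only content positions contribute to the last sum. By~\eqref{eq:gap}, for large $B$ each has weight between $\vartheta d^{-2}/3$ and $\vartheta d^2$. Thus $|m_{\eta,f}(w)|\le\vartheta d^{C_L}$.

Within one string, the embeddings of an opening and a closing bracket differ by $D/\sqrt{|\sigma|}$, where $|\sigma|$ is their common number of features. Our requirements on $D$ imply that their squared norms differ by at most $2/(dK)$, and that their logits in head $1$ differ by $\mathcal O(1/(dK))$. Let $K'\in\{K,K+1\}$ be the number of closing brackets. Then, for some $\omega=\omega(w)\ge\vartheta d^{-3}$,
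\begin{equation}\label{eq:count}
m_{1,\sa}(w)=K\omega,\qquad m_{1,\sbb}(w)=K'\omega\big(1+\mathcal O(1/(dK))\big).
\end{equation}

\paragraph{Linearization.}
Let $\Phi:\R^d\to\R^d$ take a last-position state after the first attention block and apply all remaining blocks, with attention restricted to the first and last positions. Then $\Phi(\bar z^1)=\bar x^L$. On a ball of radius $d^{-C_L}$ around $\bar z^1$, no ReLU input changes sign. On this ball, $\Phi$ is a composition of $\mathcal O(L)$ maps built from bounded linear maps, normalization, products of vectors of norm $\mathcal O(\sqrt d)$, and two-point softmaxes. Its first and second derivatives are therefore bounded by $d^{C_L}$.

We compare $\Phi$ with the true network by induction over the layers. For large $B$, the true last-position state stays within $\vartheta d^{C_L}\le1/d$ of the state at position $0$. By Fact~\ref{fact:stable}(a), its logits are within $1$ of those in~\eqref{eq:gap}. In layers $\ell\ge2$, the content positions thus have total weight at most $\vartheta^2d^{C_L}$, and Fact~\ref{fact:stable}(b) bounds the effect of deleting them. This gives $\|x^L(w)-\Phi(z^1(w))\|\le\vartheta^2d^{C_L}$.

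Let $J_{\eta,f}$ be the derivative of $\Phi$ at $\bar z^1$ in the direction $v_{\eta,f}$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\Big\|x^L(w)-\bar x^L-\sum_{\eta,f}m_{\eta,f}(w)J_{\eta,f}\Big\|\le\vartheta^2d^{C_L}.
\end{equation}

\paragraph{Rank.}
Let $G$ have rows $\bar x^L$ and the $J_{\eta,f}$. It has $1+h(2k+3)\le M$ rows and norm at most $d^{C_L}$. We claim that $\smin(G)\ge1$.

The matrix with rows $\bar z^1$ and the $v_{\eta,f}$ equals $X+YW_O$. Here $X$ has first row $e_\#$ and is otherwise zero. The rows of $Y$ are the concatenated head output at position $0$ and the $y_{\eta,f}$. For a unit vector $\mathbf c=(c_0,\mathbf c')$,
\[
\|\mathbf cX\|\ge|c_0|\sqrt d/2,\qquad \|\mathbf cY\|\ge\|\mathbf c'\|\sqrt{d_k}/2-2|c_0|\sqrt d .
\]
The larger of these is at least $\sqrt{d_k}/32$. Every later block updates the state at position $0$ and the directional derivatives by adding $Y'W$, where $W$ is its output matrix and $Y'$ is independent of $W$. Applying Lemma~\ref{lem:residual} $2L$ times gives $\smin(G)\ge\sqrt{d_k}/(32\cdot24^{2L})\ge1$.

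\paragraph{Readout.}
Choose $u_0$ of least norm such that
\[
\ip{J_{1,\sa}}{u_0}=\frac1d\Big(1+\frac1{2K}\Big),\qquad \ip{J_{1,\sbb}}{u_0}=-\frac1d,
\]
and $u_0$ is orthogonal to all other rows of $G$. Then $\|u_0\|\le2/d$. We require $\|Gu-Gu_0\|\le\vartheta^2$. By Lemma~\ref{lem:hit}, this has probability at least $\exp(-C_LBh\lambda^2)$. From~\eqref{eq:count}, \eqref{eq:taylor} and $\|u\|\le2$,
\[
F(w)=\frac{\omega}{d}\Big(K+\frac12-K'+\mathcal O(1/d)\Big)+\mathcal O(\vartheta^2d^{C_L}).
\]
Since $\omega\ge\vartheta d^{-3}$, we can fix $B$ so that the first term dominates. Every string is then classified correctly.

\paragraph{Computation of the bound.}
The product of the conditional probabilities is at least $\exp(-C_Lh\lambda^2)$. Because $h\lambda^2=o(M)$, subtracting $e^{-M}$ only changes the constant.
\end{proof}

The main theorems now follow by comparing these volumes.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
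Theorem~\ref{thm:volume} is the upper bound in (a), and with Lemma~\ref{lem:post} it gives (c).

Let $\mathcal B$ be the event that the conclusion of Theorem~\ref{thm:exposed} fails or that at least $Lh/2$ heads are not diffuse. By Lemma~\ref{lem:diffuse}, $\Prob(\mathcal B)\le2\exp(-\alpha^2Lh\lambda^2/500)$. Outside $\mathcal B$, more than half of the heads never sink, and by~\eqref{eq:diffuse} some layer exposes every string. At most a $3/\lambda$ fraction of the tags are then solved, so $\risk(\theta)\ge\frac12(1-3/\lambda)$. In particular $\tilde p\le\Prob(\mathcal B)$, which completes (a).

For (b), let $N\le\alpha^2Lh\lambda/10^4$. The sample has distinct tags except with probability $N^22^{-k}\le1/d$. In that case, Lemmas~\ref{lem:post} and~\ref{lem:memorize} give
\[
\post(\mathcal B)\le d^{10N}\,\Prob(\mathcal B)\le2\exp(-\alpha^2Lh\lambda^2/1000)\le1/d.\qedhere
\]
\end{proof}

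\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The proof of Theorem~\ref{thm:exposed} uses only two properties of $W_Q$: it has norm at most $3$, and it is independent of the other parameters. Both hold when $W_Q=0$. All heads are now diffuse, so every string is exposed, and Lemma~\ref{lem:memorize} also remains valid. The event $\risk(\theta)<\frac12(1-3/\lambda)$ is therefore negligible. The sample has distinct tags except with probability $1/d$. In that case the posterior probability of this event is at most $d^{10N}e^{-M}\le1/d$, since $N\lambda=o(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sinks}]
By Lemma~\ref{lem:post} and Theorem~\ref{thm:volume}, a negligible event has posterior probability at most $e^{-M/2}$ for every $S$. We may thus assume regularity and the conclusion of Theorem~\ref{thm:exposed}.

\paragraph{Attention leaves the content.}
At most a $2\risk(\theta)$ fraction of the tags are unsolved. Hence, with probability at least $1-2\risk(\theta)-3L/\lambda$, the string $w\sim\Dc$ is exposed in no layer. Fix such a string. In the attached encoding, the tokens with feature $\sff_{i,t_i}$ are exactly the content tokens. So in every layer, fewer than $d^{-\alpha}h$ heads give the content a total weight of $d^{-\alpha}$ or more. Call these heads \emph{active}.

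\paragraph{The two delimiters have close states.}
In one layer, the outputs of head $\eta$ at the last and first positions differ by
\[
A^\eta_{nn}(\hat x_n-\hat x_0)W_V^\eta+\sum_{0<j<n}A_{nj}^\eta(\hat x_j-\hat x_0)W_V^\eta .
\]
After concatenation over heads, the first term has norm at most $3\|\hat x_n-\hat x_0\|$. By (R2), the second has squared norm at most
\[
4d^{-2\alpha}\sum_\eta R_\eta^2+4\sum_{\eta\text{ active}}R_\eta^2\le16d^{1-2\alpha}+12d^{1-\alpha}.
\]
The two positions have the same embedding, and normalization and the MLP blocks have bounded Lipschitz constants. By induction over the layers, their distance is $\mathcal O(d^{1/2-\alpha/2})$, with a constant depending on $L$ and $\kappa$. So at the input of every layer,
\begin{equation}\label{eq:near}
\|\hat x_n-\hat x_0\|\le d^{1/2-\alpha/3}.
\end{equation}

\paragraph{The first token receives half of the weight.}
Call a head \emph{unbalanced} if $|s^\eta_{nn}-s^\eta_{n0}|>d^{-\alpha/6}$ on some string that satisfies~\eqref{eq:near} at the input of its layer. Condition on the earlier layers, which determine these strings. Given a query of norm at most $2\sqrt{d_k}$, the difference of logits is a centered Gaussian of variance at most $4d^{-2\alpha/3}$. As in Lemma~\ref{lem:diffuse}, the heads of the layer are unbalanced independently, each with probability at most $\exp(-d^{\alpha/4})$. The posterior probability that some layer has more than $h/\lambda$ unbalanced heads is therefore at most
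\[
L\,2^h\exp(-hd^{\alpha/4}/\lambda)/\tilde p\;\le\;\tfrac12\exp(-d^{\alpha/5}).
\]

On a string that is exposed in no layer, a head that is neither active nor unbalanced gives each delimiter weight at least
\[
(1-d^{-\alpha})\big(\tfrac12-\tfrac14d^{-\alpha/6}\big)\ge\tfrac12-d^{-\gamma/120},
\]
so it sinks. Since $\alpha/5=\gamma/100$, with posterior probability at least $1-\exp(-d^{\gamma/100})$ every layer satisfies
\[
\Sink_\ell(\theta)\ge1-2\risk(\theta)-\frac{3L}{\lambda}-d^{-\alpha}-\frac1\lambda\ge1-2\risk(\theta)-\frac{5L}{\log d}.\qedhere
\]
\end{proof}

\end{document}
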